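# A SHORT PROOF OF THE IMPLICIT-FUNCTION THEOREM FOR COERCIVE MONOTONE GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the implicit-function theorem of Alt and Kolumbán for consistent, uniformly coercive families of maximal monotone maps in a real Hilbert space. The solution is read off from a single projection onto a convex cone. Neither Minty's surjectivity theorem nor a fixed point theorem is used. We also recover the application to variational inequalities.

## 1. INTRODUCTION

The stability of variational inequalities and optimization problems can often be reduced to the question whether a generalized equation

$$0\in T(w,x) \tag{1.1}$$

remains solvable near a known solution when the parameter $w$ is perturbed. In [1, Theorem 3.3] Alt and Kolumbán gave a positive answer for maps $T(w,\cdot)$ that are maximal monotone, uniformly coercive and consistent in $w$. They pass to the resolvent $(1+T(w,\cdot))^{-1}$ by Minty's surjectivity theorem [7] and show that it is retractible on small balls. They then apply a theorem of Kassay and Kolumbán [4], which rests on Browder's fixed point theorem for nonexpansive maps.

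The difficulty lies in the existence of a solution, and other routes to it are known. In [5, Theorem 4.5] Liu, Moursi and Vanderwerff proved surjectivity for the wider class of maximal monotone, uniformly monotone maps. They use Minty's theorem, a growth estimate for a resolvent, and an earlier surjectivity theorem. The shortest route known to us is the classical regularization. One solves $0\in T(w,x_n)+(x_n-x_0)/n$ by Minty's theorem, shows that $(x_n)$ is bounded and then that it is a Cauchy sequence, and passes to the limit. Here the existence problem has been moved into Minty's theorem. The short proof of that theorem by Simons and Zălinescu [10] needs in turn the Fitzpatrick function, a minimizer of an auxiliary convex functional, and the optimality condition for that minimizer.

The aim of this note is to replace both stages, Minty's theorem and the argument built on it, by one elementary step. By the definition of maximality, $z$ solves (1.1) as soon as

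$$\langle u,x-z\rangle\ge 0\quad\text{whenever } u\in T(w,x).$$

This is a system of *linear* inequalities in $z$. We show by averaging that no nonnegative combinations of them approach the contradiction $-1\ge0$. A projection then solves the whole system at once. There is no resolvent, auxiliary functional, approximating sequence of solutions or compactness argument. The only theorem we quote is the projection theorem in Hilbert space.

The ingredients are classical. Minty [6] studied finite systems of such inequalities. The averaging identity (2.5) below underlies the extension theorems of Minty and of Debrunner and Flor [2]. The cone criterion for solvability is the infinite form of Farkas' lemma, see Fan [3]. Closest in method is Simons [9], who combines averages over a monotone graph (his "big convexification" and "pqr-lemma") with the Hahn–Banach and minimax theorems to study domains and ranges. The statement of Lemma 2.2 also follows from known existence results, see Rockafellar [8]. What we contribute is the short argument: coercivity bounds exactly those averages that could violate the cone criterion, so the criterion can be checked directly on the whole graph.

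Section 2 contains the definitions and the existence lemma, and Section 3 completes the proof of the theorem. Section 4, which is not needed for that proof, treats variational inequalities.

## 2. DEFINITIONS AND AUXILIARY RESULTS

In what follows $H$ is a real Hilbert space, $W$ is a topological space, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. For a set-valued map $A:H\rightsquigarrow H$ we write $\operatorname{Graph}(A)=\{(x,u)\mid u\in A(x)\}$. The map is *monotone* if

$$\langle u_1-u_2,x_1-x_2\rangle\ge0\quad\text{for all }(x_1,u_1),(x_2,u_2)\in\operatorname{Graph}(A).$$

It is *maximal monotone* if, in addition, no pair can be added to its graph without destroying this property. A *zero* of $A$ is a point $z$ with $0\in A(z)$.

The projection theorem states that a nonempty closed convex subset $K$ of a real Hilbert space contains a point $P_Ke$ nearest to any given point $e$, and that

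$$\langle P_Ke-e,\;y-P_Ke\rangle\ge0\quad\text{for all } y\in K. \tag{2.1}$$

We use it in the following standard form.

**Lemma 2.1.** Let $K$ be a nonempty closed convex cone in a real Hilbert space, and let $e\notin K$. Then $q=P_Ke-e$ satisfies $\langle q,e\rangle<0\le\langle q,k\rangle$ for all $k\in K$.

*Proof.* The choice $y=P_Ke+k$ in (2.1) gives $\langle q,k\rangle\ge0$. The choice $y=0$ gives $\langle q,e\rangle\le-\|q\|^2<0$. □

The next lemma supplies the solution.

**Lemma 2.2.** Let $A:H\rightsquigarrow H$ be maximal monotone, and let $x_0\in H$. Suppose that there are $c>0$ and $b\ge0$ with

$$\langle u,x-x_0\rangle\ge c\,\|x-x_0\|-b\quad\text{for all }(x,u)\in\operatorname{Graph}(A). \tag{2.2}$$

Then $A$ has a zero.

*Proof.* After a translation we may assume $x_0=0$. Let $K$ be the closed convex cone in the Hilbert space $H\times\mathbb R$ generated by the pairs $(u,\langle u,x\rangle)$ with $(x,u)\in\operatorname{Graph}(A)$. We claim that

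$$t\ge-\frac bc\,\|v\|\quad\text{for all }(v,t)\in K. \tag{2.3}$$

This inequality is preserved under nonnegative multiples and limits. It is therefore enough to consider a finite convex combination

$$v=\sum_i\lambda_iu_i,\qquad t=\sum_i\lambda_i\langle u_i,x_i\rangle,\qquad (x_i,u_i)\in\operatorname{Graph}(A),$$

and we may assume $t<0$. Put $\bar x=\sum_i\lambda_ix_i$. Averaging (2.2) and using the triangle inequality, we get

$$0>t\ge c\,\|\bar x\|-b, \tag{2.4}$$

so $\|\bar x\|\le b/c$. Monotonicity gives

$$t-\langle v,\bar x\rangle=\frac12\sum_{i,j}\lambda_i\lambda_j\langle u_i-u_j,x_i-x_j\rangle\ge0. \tag{2.5}$$

Hence $t\ge\langle v,\bar x\rangle\ge-(b/c)\|v\|$, which proves (2.3).

By (2.3), the point $e=(0,-1)$ is not in $K$. Lemma 2.1 yields $q=(p,s)\in H\times\mathbb R$ with $s>0$ and

$$\langle u,p\rangle+s\langle u,x\rangle\ge0\quad\text{for all }(x,u)\in\operatorname{Graph}(A).$$

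For $z=-p/s$ this reads $\langle u-0,\,x-z\rangle\ge0$. Thus the graph stays monotone when $(z,0)$ is added to it, and maximality gives $0\in A(z)$. □

## 3. THE IMPLICIT-FUNCTION THEOREM FOR COERCIVE MAPS

Let $T:W\times H\rightsquigarrow H$, $w_0\in W$ and $x_0\in H$. The following two notions are those of [1].

**Definition 3.1.** We call $T$ *consistent in $w$ at $(w_0,x_0)$* if there are a neighborhood $V$ of $w_0$, a function $\beta:V\to\mathbb R$ that vanishes and is continuous at $w_0$, and points $y_w\in T(w,x_0)$ with $\|y_w\|\le\beta(w)$ for all $w\in V$.

**Definition 3.2.** The maps $T(w,\cdot)$ are *uniformly coercive on* $W_0\subset W$ if, for some nondecreasing function $\alpha:\,]0,\infty[\,\to\,]0,\infty[$,

$$\langle u_1-u_2,x_1-x_2\rangle\ge\alpha(\|x_1-x_2\|)\,\|x_1-x_2\| \tag{3.1}$$

whenever $w\in W_0$, $u_1\in T(w,x_1)$, $u_2\in T(w,x_2)$ and $x_1\ne x_2$.

We set $\alpha(0)=0$, so that (3.1) also holds for $x_1=x_2$. The function $\alpha$ may be bounded and discontinuous.

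**Theorem 3.3** (Alt and Kolumbán [1]). Let $W_0$ be a neighborhood of $w_0$, and assume that

(C1) $0\in T(w_0,x_0)$;

(C2) $T$ is consistent in $w$ at $(w_0,x_0)$;

(C3) the maps $T(w,\cdot)$, $w\in W_0$, are maximal monotone and uniformly coercive on $W_0$.

Then for every $d>0$ there is a neighborhood $W_d\subset W_0$ of $w_0$ such that, for each $w\in W_d$, equation (1.1) has exactly one solution $x(w)$ in $H$, and $\|x(w)-x_0\|<d$. The map $x:W_d\to B(x_0,d)$ satisfies $x(w_0)=x_0$ and is continuous at $w_0$.

*Proof.* For every $d>0$ the set

$$W_d=\{w\in V\cap W_0\mid\beta(w)<\alpha(d)\}$$

is a neighborhood of $w_0$. Let $w\in W_d$ and $u\in T(w,x)$, and write $r=\|x-x_0\|$. Applying (3.1) to $(x,u)$ and $(x_0,y_w)$, we obtain

$$\langle u,x-x_0\rangle\ge\bigl(\alpha(r)-\beta(w)\bigr)\,r. \tag{3.2}$$

Moreover $\alpha(r)\,r\ge\alpha(d)(r-d)$, because the right side is negative for $r<d$, and $\alpha(r)\ge\alpha(d)$ for $r\ge d$. So $T(w,\cdot)$ satisfies (2.2) with $c=\alpha(d)-\beta(w)>0$ and $b=\alpha(d)\,d$. By Lemma 2.2 it has a zero $x(w)$. By (3.1) there is no other zero, and so $x(w_0)=x_0$ by (C1).

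For $(x,u)=(x(w),0)$ the left side of (3.2) vanishes, while the right side would be positive if $r\ge d$. Hence $\|x(w)-x_0\|<d$. For the same reason $\|x(w)-x_0\|<\varepsilon$ for all $\varepsilon>0$ and $w\in W_d\cap W_\varepsilon$. This is continuity at $w_0$. □

**Remark.** The Hilbert structure enters only through Lemma 2.1. If $X$ is a real reflexive Banach space and $T:W\times X\rightsquigarrow X^*$, then $K$ lies in $X^*\times\mathbb R$. Strict separation of $(0,-1)$ from this closed convex cone gives the required pair $(p,s)\in X^{**}\times\mathbb R=X\times\mathbb R$. Theorem 3.3 therefore holds in this setting with the same proof.

## 4. APPLICATION TO VARIATIONAL INEQUALITIES

For a closed convex set $C\subset H$ consider the problem

$$x\in C,\qquad\langle f(w,x),y-x\rangle\ge0\quad\text{for all }y\in C. \tag{4.1}$$

We follow the reduction to (1.1) given in [1, Section 4]. It uses a maximality result of Rockafellar [8, Theorem 3]. We include the standard proof of that result, to show that the application also needs only the projection theorem.

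For a nonempty closed convex set $D$ and $x\in D$, let

$$N_D(x)=\{u\in H\mid\langle u,y-x\rangle\le0\ \text{ for all } y\in D\},$$

and let $N_D(x)=\emptyset$ for $x\notin D$. Adding the defining inequalities at two points shows that $N_D$ is monotone.

**Lemma 4.1.** If $g:D\to H$ is monotone and continuous, then $g+N_D$ is maximal monotone.

*Proof.* The sum is monotone. Suppose that its graph stays monotone when $(z,v)$ is added, and put $p=P_Dz$. By (2.1), $\tau(z-p)\in N_D(p)$ for every $\tau>0$. Hence

$$\langle g(p)-v,p-z\rangle\ge\tau\|z-p\|^2\quad\text{for all }\tau>0,$$

and so $z=p\in D$. For $y\in D$ and $0<\tau\le1$ put $z_\tau=z+\tau(y-z)$. Since $0\in N_D(z_\tau)$, we have $\langle g(z_\tau)-v,y-z\rangle\ge0$. Letting $\tau\to0$ gives $v-g(z)\in N_D(z)$. □

**Theorem 4.2** (cf. [1, Theorem 4.2]). Let $x_0\in C$, $d>0$ and $D=C\cap B(x_0,d)$. Let $W_0$ be a neighborhood of $w_0$, and let $f:W_0\times D\to H$. Assume that

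(V1) $x_0$ solves (4.1) for $w=w_0$;

(V2) each $f(w,\cdot)$ is continuous, and $f(\cdot,x_0)$ is continuous at $w_0$;

(V3) the maps $f(w,\cdot):D\to H$ are uniformly coercive on $W_0$.

Then for all $w$ in a neighborhood of $w_0$, problem (4.1) has exactly one solution $x(w)$ in $D$. Moreover $x(w_0)=x_0$, and $x(\cdot)$ is continuous at $w_0$.

*Proof.* Put $T(w,x)=f(w,x)+N_D(x)$ on $W_0\times D$, and $T(w,x)=\emptyset$ elsewhere. Every solution of (4.1) in $D$ is a zero of $T(w,\cdot)$. In particular (C1) holds. Condition (C2) holds with $y_w=f(w,x_0)-f(w_0,x_0)$ and $\beta(w)=\|y_w\|$. Condition (C3) follows from (V3), the monotonicity of $N_D$ and Lemma 4.1.

It remains to check that the zero $x(w)$ given by Theorem 3.3 solves (4.1). Let $y\in C$. Since $\|x(w)-x_0\|<d$, the point $x(w)+\tau(y-x(w))$ lies in $D$ for small $\tau>0$. From $-f(w,x(w))\in N_D(x(w))$ we conclude that $\langle f(w,x(w)),y-x(w)\rangle\ge0$. □
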